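# The random generalized assignment problem with many machines: integrality gap, a greedy algorithm, and a barrier for sequential and stable algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Generalized Assignment Problem (GAP) with $m$ machines and $n=dm$ jobs. Costs and requirements are independent and uniform on $[0,m]$ and $[0,1]$, respectively. The capacities are $\beta d+u_i$, where $0<\beta<1/2$ and $0\le u_i\le1$. We let $m\to\infty$, with $d$ anywhere between a large constant and $m^{1/20}$. We prove that, with high probability, the integrality gap is of exact order $m\ln^2d/d$, and that a polynomial-time greedy algorithm has error $O(m\ln^3d/d)$. For independent uniform $u_i$, we show that the latter order is best possible in two classes of algorithms, regardless of running time. Algorithms in the first class fill the machines one at a time and learn $u_i$ when they fill machine $i$. Those in the second have an output that is stable under resampling of a single $u_i$.

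*Keywords*: Generalized Assignment Problem; Greedy heuristic; Probabilistic analysis; Integrality gap; Overlap gap property

## 1. Introduction

An instance of the *Generalized Assignment Problem* (*GAP*) has $n$ jobs and $m$ machines. Placing job $j$ on machine $i$ costs $c_{ij}$ and uses $a_{ij}$ units of the capacity $b_i$. A cheapest placement of all jobs solves the integer program

$$
\begin{aligned}
\min\quad&\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}\\
\text{s.t.}\quad&\sum_{j=1}^n a_{ij}x_{ij}\le b_i,&&i=1,\dots,m,\\
&\sum_{i=1}^m x_{ij}=1,&&j=1,\dots,n,\\
&x_{ij}\in\{0,1\},&&i=1,\dots,m;\ j=1,\dots,n.
\end{aligned}
$$

We write $Z$ for its optimal value and $Z^{\rm LPR}$ for that of its LP-relaxation.

The problem goes back to Ross and Soland [19]. Its probabilistic theory has been developed for a fixed number of machines. Dyer and Frieze [6] proved that the integrality gap $Z-Z^{\rm LPR}$ is $O_m(\ln^2n/n)$ for uniform data, following work on the knapsack problem [12,14]. Romeijn and Piersma [17] determined when random instances are feasible and found the limit of $Z/n$. Our starting point is the paper of Romeijn and Romero Morales [18]. They equipped the greedy heuristic of Martello and Toth [16] with one multiplier per machine, and proved it asymptotically optimal when $m$ is fixed and the relaxation leaves a positive fraction of the capacity unused. Later gap bounds concern dense random integer programs [2,3] and two-stage packing programs [5], and do not cover the GAP.

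These results leave open what happens in a large system in which the number of machines grows with the number of jobs and almost every machine is full. A machine can then adjust its load only by disturbing other machines, which have to be filled just as precisely.

In this paper we answer this question for uniform data. Put $d=n/m$. Let the requirements be uniform on $[0,1]$ and the costs uniform on $[0,m]$, a scaling that makes $Z$ of order $n$. Let $b_i=\beta d+u_i$ with $0<\beta<1/2$ and $u\in[0,1]^m$. For $d_0(\beta)\le d\le m^{1/20}$, the following statements hold with probability tending to one as $m\to\infty$.

1. The integrality gap is $\Theta(m\ln^2d/d)$ (Theorems 4.9 and 4.12).
2. A polynomial-time greedy algorithm finds a feasible solution of cost $Z^{\rm LPR}+O(m\ln^3d/d)$ (Theorem 4.7).
3. Every *sequential* or *stable* algorithm is infeasible or has error $\Omega(m\ln^3d/d)$, for all $u$ outside a set of measure $2d^{-1/3}+o(1)$ (Theorem 4.15).

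Algorithms in both classes may do unlimited computation with all costs and requirements. Only their use of $u$ is restricted (Definition 3.1). Our greedy algorithm is sequential, and it is stable when $m$ is large in terms of $d$. In that case the best error in either class is of order $m\ln^3d/d$, which exceeds the whole integrality gap by a factor of order $\ln d$. We know of no earlier separation of this kind for the GAP. It is not a lower bound for all polynomial-time algorithms.

Our lower bound uses the overlap gap method of Gamarnik and Sudan [11]. The closest applications are to number partitioning [9] and to stable and online discrepancy minimization [10], and we use a correlation argument of Huang and Sellke [13]. The additional difficulty here is that the forbidden distance depends on how a solution spreads its excess cost over the machines. We consider about $\ln d$ distances, and use Hardy's inequality to show that avoiding all of them costs an extra factor $\ln d$. The upper bound on the integrality gap rests on a fixed-point lemma for random bijections, which lets almost all machines adjust their loads simultaneously.

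Section 2 collects facts about the LP-relaxation. Section 3 describes the greedy algorithm and the two classes. The probabilistic analysis is in Section 4, and Section 5 summarizes. Three proofs are deferred to the appendix.

## 2. LP-relaxation

We assume throughout that $c_{ij}\ge0$ and $0\le a_{ij}\le1$. An *assignment* is a 0–1 solution $x$ of the equality constraints, and $x(j)$ denotes the machine of job $j$. It is *feasible* if it respects the capacities. For a possibly fractional assignment, let $z(x)$ be its cost and $\ell_i(x)=\sum_ja_{ij}x_{ij}$ the *load* of machine $i$.

For $\lambda\in\mathbb R^m_+$ we use the weight function of [18] and the associated *reduced costs* $r_{ij}$:

$$
f_\lambda(i,j)=c_{ij}+\lambda_ia_{ij},\qquad v_j=\min_if_\lambda(i,j),\qquad r_{ij}=f_\lambda(i,j)-v_j .
$$

Put

$$
R_i(x)=\sum_jr_{ij}x_{ij},\qquad R(x)=\sum_iR_i(x),\qquad D(\lambda,b)=\sum_jv_j-\lambda^\top b .
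$$

Substitution gives

$$
z(x)=D(\lambda,b)+R(x)+\sum_i\lambda_i\bigl(b_i-\ell_i(x)\bigr).\tag{1}
$$

In particular, $D(\lambda,b)\le Z^{\rm LPR}\le Z$.

To keep the multipliers bounded, we allow extra capacity to be bought at a price $\Lambda>0$. For a vector $q$ of reference capacities, consider

$$
\min\Bigl\{z(x)+\Lambda\sum_iy_i:\ \ \ell_i(x)-y_i\le q_i\ \ \forall i,\quad \sum_ix_{ij}=1\ \ \forall j,\quad x,y\ge0\Bigr\}.\tag{P$_q$}
$$

This program is always feasible. Its dual maximizes $D(\lambda,q)$ over $[0,\Lambda]^m$. Optimal solutions $\bar x$ and $\lambda$ satisfy

$$
\bar x_{ij}>0\Rightarrow r_{ij}=0,\qquad \lambda_i>0\Rightarrow\ell_i(\bar x)\ge q_i,\qquad\lambda_i<\Lambda\Rightarrow\ell_i(\bar x)\le q_i.\tag{2}
$$

We round $\bar x$ by the method of Beck and Fiala [1].

**Lemma 2.1.** *From $\bar x$ and the requirements on its support, one can compute in polynomial time an assignment $x^0$ with $R(x^0)=0$ and $|\ell_i(x^0)-\ell_i(\bar x)|\le2$ for all $i$.*

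**Proof.** Start at $\bar x$, and let $F\neq\emptyset$ be the current set of fractional variables. Fix all other variables. Preserve the equations of the split jobs, and the loads of the machines with at least three variables in $F$. These are at most $|F|/2+|F|/3<|F|$ equations, so we can move until another variable reaches 0 or 1. Repeat until $F$ is empty. The support never grows, and a load changes only after its machine has at most two fractional variables left. □

## 3. A greedy algorithm for many machines

### 3.1. Existing algorithms

The algorithms of [18] sort the jobs by the difference between their two smallest weights. With optimal dual multipliers they reproduce the integral part of the LP solution. This leaves up to $m$ split jobs, which are placed in the spare capacity provided by Assumption 4.4 of that paper. Without spare capacity one can lower every $b_i$ by one and round as Shmoys and Tardos [20] do. When the multipliers are of order one, this gives up an amount of order $m$.

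By (1), a much smaller error requires almost every machine to be filled almost exactly. For fixed $m$, this can be done by exchanging logarithmically many jobs of small reduced cost [6,14]. We apply that idea to one machine at a time, taking the jobs from machines that are still open.

### 3.2. A new algorithm

Let $b_i=\beta d+u_i$ and $L=\ln d$. With an absolute constant $K_0$, chosen large enough in Section 4, set

$$
\Lambda=64\beta^{-2}\ln(4/\beta),\qquad \bar a=1/\Lambda,\qquad\alpha=\bar a/200,\qquad h=\lceil K_0L\rceil,
$$

$$
p=\lfloor\alpha d/30\rfloor,\qquad\rho=\frac{6h}{\bar ap},\qquad T=\lceil6\log_2d\rceil,\qquad q^0=\beta d-\frac{\bar ah}2 .
$$

Thus $\rho$ is of order $L/d$. Machine $i$ is *settled* if its load lies in $[b_i-2/d,\ b_i-1/d]$.

Given the solution of (P$_q$), machine $i$ is *regular* if $0<\lambda_i<\Lambda$ and at least $p$ jobs satisfy

$$
\bar x_{ij}=1,\qquad1\le c_{ij}\le2,\qquad a_{ij}\le\alpha .
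$$

The first $p$ of these jobs form the *pool* of $i$, and $i$ is their *home*. Let $M_0$ be the set of regular machines, and let $M_{t+1}$ consist of the first $\lfloor|M_t|/2\rfloor$ members of $M_t$.

For $0\le t<T$, a pair $(i,j)$ is an *offer of round $t$* if $i\in M_t$, job $j$ is in the pool of a machine in $M_{t+1}\setminus\{i\}$, and

$$
a_{ij}\le\bar a,\qquad 2^t\rho<r_{ij}\le2^{t+1}\rho .
$$

An offer is *retained* if its job occurs in no other offer of any round. The *list* of machine $i$ in round $t$ consists of its first $2h$ retained offers of that round, in order of job index, or all of them if there are fewer.

**Greedy algorithm**

*Step* 0: Solve (P$_q$) with all $q_i=q^0$. Compute $x^0$ and the lists. Set $x=x^0$ and $t=0$.

*Step* 1: For each $i\in M_t\setminus M_{t+1}$ in turn, read $u_i$. If some $h$ jobs on its list would settle $i$, move them to $i$. Close machine $i$.

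*Step* 2: For each $i\in M_{t+1}$, find the shortest initial segment of its list that raises the load it had *at the start of round $t$* to at least $q^0$. Use the whole list if there is none. Move these jobs to $i$.

*Step* 3: Increase $t$ by one. If $t<T$, go to Step 1.

*Step* 4: Let $B$ be the set of unsettled machines and $J$ the set of their jobs. If $|B|$ or $|J|$ exceeds $m/d^3$, STOP. Otherwise move each $j\in J$, in order of index, to the cheapest machine $i\notin B$ that has $a_{ij}\le1/d$ and has not yet been used in this step. STOP if there is no such machine.

On stopping or finishing, the algorithm returns its current assignment. A job appears on at most one list, so the moves in Steps 1 and 2 never conflict. Step 1 examines at most $2^{2h}=d^{O(1)}$ subsets per machine. Hence the algorithm needs one linear program and polynomially many further operations.

### 3.3. Sequential and stable algorithms

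Once the coefficients $c_{ij},a_{ij}$ and any random seed are fixed, an algorithm is a measurable map $\mathcal A$ from $u\in[0,1]^m$ to assignments. Let $S(x,x')$ be the set of machines whose sets of jobs differ in $x$ and $x'$. Note that $|S(x,x')|$ is a metric.

**Definition 3.1.** (i) The map $\mathcal A$ is *sequential* if it can be computed as follows. The machines are treated one at a time, in an order that may be chosen adaptively. The value $u_i$ is revealed when machine $i$ is treated, and its set of jobs must then be fixed. At the end, the job sets of at most $m/d$ machines may be revised.

(ii) Let $U$ be uniform on $[0,1]^m$, and obtain $U^{(i)}$ by resampling coordinate $i$. The map $\mathcal A$ is *stable* if

$$
\frac1m\sum_{i=1}^m\mathbb E\,\bigl|S(\mathcal A(U),\mathcal A(U^{(i)}))\bigr|\le\frac md .
$$

The quantity in (ii) is a form of average sensitivity [21]. For fixed $d$, the condition allows a change in one capacity to affect a constant fraction of all machines. It holds, for example, whenever the job set of each machine depends on at most $m/d$ coordinates of $u$, as in a local algorithm with neighbourhoods of that size.

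**Proposition 3.2.** *Let $d\ge3$. The greedy algorithm is sequential. It is stable if $m\ge2d(2h+1)^T$, and hence for fixed $d$ and large $m$.*

**Proof.** Steps 0 and 2 do not read $u$, and a closed machine is not touched before Step 4. Treat the machines that are never closed last. Step 4 then revises at most $2m/d^3$ machines. This proves the first claim.

Compare two runs that differ only in $u_i$. Call a machine affected if it is $i$ or if its job sets differ in the two runs. In a given round only affected machines can make different choices, and each takes jobs from at most $2h$ homes. So at most $(2h+1)^T$ machines are affected before Step 4. The outputs differ on at most $(2h+1)^T+4m/d^3\le m/d$ machines. □

## 4. Probabilistic analysis

### 4.1. A probabilistic model

The following assumption is in force for the rest of the paper.

**Assumption 4.1.** All coefficients are independent, with $c_{ij}$ uniform on $[0,m]$ and $a_{ij}$ uniform on $[0,1]$. The capacities are $b_i=\beta d+u_i$, where $\beta\in(0,1/2)$ is fixed and $u\in[0,1]^m$ does not depend on the coefficients. Moreover, $d_0\le d=n/m\le m^{1/20}$, where $d_0=d_0(\beta)$ is sufficiently large.

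Sending every job to its cheapest machine gives an expected load $d/2$, so $\beta<1/2$ is the range in which the capacities bind. Reference capacities will always be deterministic, with $|q_i-\beta d|\le\sqrt d$.

*With high probability* (w.h.p.) means with probability tending to one as $m\to\infty$, uniformly in $d$, $u$ and $q$. The letter $K$ denotes a positive constant that depends only on $\beta$ and may change from line to line. The constant $d_0$ is chosen last, and we freely use inequalities that hold for large $d$ and $m$.

The Efron–Stein and Chebyshev inequalities give the following fact.

> (C) Let a function of at most $n$ independent variables change by at most 6 when one variable changes. If its mean is at most $m/(2d^6)$, then w.h.p. it is at most $m/d^6$.

Indeed, its variance is at most $18n$, so the exceptional probability is at most $72d^{13}/m$.

We first describe the randomness that remains after (P$_q$) has been solved. The conditioning is that of Dyer, Frieze and McDiarmid [7].

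**Proposition 4.2.** *Almost surely (P$_q$) has a unique optimal basis. Condition on this basis and on the coefficients of its variables. This determines $\lambda$, $\bar x$, $x^0$ and the pools. The pairs $(r_{ij},a_{ij})$, where $j$ is a pool job and $i$ is not its home, are then independent. On $[0,m-3]\times[0,\bar a]$ each has a constant density, which lies between $1/m$ and $1/(m-3)$.*

**Proof.** See the appendix. □

**Lemma 4.3.** *W.h.p. all but $m/d^6$ machines are regular.*

**Proof.** Let $i^*(j)$ minimize $c_{ij}+\Lambda a_{ij}$. If some machine $s$ has $c_{sj}\le\Lambda\beta/8$ and $a_{sj}\le\beta/8$, then $a_{i^*(j)j}\le\beta/4$. There is no such machine with probability at most $\exp(-\Lambda\beta^2/64)=\beta/4$. Therefore

$$
\mathbb E\,a_{i^*(j)j}\le\beta/2.\tag{3}
$$

By (2), an irregular machine $i$ falls under one of three cases.

- If $\lambda_i=0$, then $i$ receives every job for which it is the cheapest machine. The total requirement of these jobs is at most $q_i$, whereas its mean is $d/2$.
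- If $\lambda_i=\Lambda$, then $i$ receives only jobs with $i^*(j)=i$. The total requirement of all such jobs is at least $q_i$, whereas its mean is at most $\beta d/2$.
- Otherwise, fewer than $p$ jobs have $1\le c_{ij}\le2$, $a_{ij}\le\alpha$ and $c_{sj}>3$ for all $s\ne i$, because each such job has $\bar x_{ij}=1$. The mean number of such jobs is at least $\alpha d/21$.

By Chernoff's bound, each of these three deviations has probability at most $e^{-d/K}$. Changing one job changes the number of machines with a deviation by at most 6. Now apply (C). □

The next lemma shows that a few exceptional machines are harmless.

**Lemma 4.4.** *W.h.p. the following statements hold.*

(i) *Let $\lambda\in[0,\Lambda]^m$, and let $x$ be any assignment with at most $m/d^5$ unsettled machines, each holding at most $d$ jobs of reduced cost greater than 1. Then Step 4 turns $x$ into a feasible assignment of cost at most $D(\lambda,b)+R(x)+Km/d$.*

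(ii) *If $\lambda$ is the dual solution of (P$_q$) for $q_i=b_i-1/d$, then $Z^{\rm LPR}\le D(\lambda,b)+Km/d$.*

**Proof.** See the appendix. □

We also need a known result on random subset sums.

**Theorem 4.5** (Lueker [15, Section 3]). *Let $X_1,X_2,\dots$ be i.i.d. and bounded, with a density that is bounded away from zero on some interval. Let $\mu_-=\mathbb E\min(X_1,0)$, $\mu_+=\mathbb E\max(X_1,0)$ and $\xi>0$. The largest distance from a point of $[(\mu_-+\xi)h,(\mu_+-\xi)h]$ to the set of subset sums of $X_1,\dots,X_h$ has expectation $e^{-\Omega(h)}$.*

Call a family of $2h$ numbers *rich* if every closed interval of length $1/d$ in $[0.4\bar ah,\ 0.6\bar ah]$ contains the sum of exactly $h$ of them.

**Corollary 4.6.** *If $K_0$ is large enough, $2h$ independent uniform numbers in $[0,\bar a]$ are rich with probability at least $1-d^{-9}$.*

**Proof.** Divide the numbers by $\bar a$ and arrange them in $h$ pairs. With probability $1-e^{-\Omega(h)}$, the first members sum to a value in $[0.45h,0.55h]$. Switching to the second member in some of the pairs adds a subset sum of the differences. These have a triangular density with $\mu_\pm=\pm1/6$. By Theorem 4.5 and Markov's inequality, their subset sums come within $1/(2d)$ of every point of $[-0.15h,0.15h]$, except with probability $2de^{-\Omega(h)}$. □

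Suppose that the load of machine $i$ satisfies

$$
q^0-\bar ah/20\le\ell_i\le q^0+2.\tag{4}
$$

The increments that settle it form an interval of length $1/d$ inside $[\bar ah/2-3,\ 0.55\bar ah+1]$. Hence every rich family has $h$ members that settle it.

### 4.2. The error of the greedy algorithm

**Theorem 4.7.** *W.h.p. the greedy algorithm returns a feasible assignment of cost at most $Z^{\rm LPR}+KmL^3/d$.*

**Proof.** Condition as in Proposition 4.2, and assume the conclusion of Lemma 4.3. Then $|M_t|=(1+O(1/d))2^{-t}m$ for $t\le T$, and $|M_T|\le m/d^6$. Also $2^T\rho\le m-3$.

Let $i\in M_t$, and let $j$ be a pool job with home in $M_{t+1}\setminus\{i\}$. The pair $(i,j)$ is an offer of round $t$ with probability

$$
(1+O(1/m))\,\frac{6h\,2^t}{pm}.
$$

The expected number of offers involving a given job is therefore $O(hT/p)=O(L^2/d)$. So an offer is retained with probability $1-O(L^2/d)$.

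In round $t$, consider the number of retained offers to a machine in $M_t$, and the number of retained offers from the pool of a machine in $M_{t+1}$. Each is a sum of independent indicators, one per job. Their means are $3h$ and $6h$, respectively, up to a factor $1+O(L^2/d)$. Given which pairs are offers of which rounds, the requirements of the offers are independent and uniform on $[0,\bar a]$.

Say that a machine *fails* if, in some round in which it takes part, one of the following happens: its list has fewer than $2h$ entries, the requirements on its list are not rich, or more than $8h$ retained offers come from its pool. For large $K_0$, Chernoff's bound and Corollary 4.6 bound the probability of failure by $Td^{-8}$. Changing one job affects the failure of at most three machines. By (C), w.h.p. at most $m/d^6$ machines fail.

Let $i$ be a regular machine that does not fail. We claim that (4) holds at the start of each round until $i$ is closed. In round 0 this follows from (2) and Lemma 2.1. Suppose that it holds in round $t$ and that $i\in M_{t+1}$. A rich list has total requirement at least $0.4\bar ah$. Hence the starting load plus the gain in Step 2 lies in $[q^0,q^0+2]$. The loss during the round is at most $8h\alpha=\bar ah/25$. This proves the claim, and so $i$ is settled when it is closed.

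Before Step 4 there are thus at most $3m/d^6$ unsettled machines. Every machine holds at most $2hT\le d$ jobs of positive reduced cost, and

$$
R(x)\le\sum_{t<T}|M_t|\cdot2h\cdot2^{t+1}\rho\le4hT\rho m\le KmL^3/d .
$$

Lemma 4.4(i) and $D(\lambda,b)\le Z^{\rm LPR}$ finish the proof. □

Since w.h.p. $Z\ge\sum_j\min_ic_{ij}\ge n/2$, the relative error is $O(\ln^3d/d^2)$.

### 4.3. An upper bound on the integrality gap

Each round contributes $O(mL^2/d)$ to the bound above. We now show that a single round suffices if the machines choose simultaneously. The jobs that a machine wants to take depend on the jobs it loses, so we need an approximate fixed point.

Second moment arguments for such equilibria appear in the theory of random games [4]. The next lemma differs in that the response map is arbitrary. Its last step, from a small probability to a large one, follows Frieze [8].

**Lemma 4.8.** *Let $P$ and $I$ be sets of size $N\ge1$, let $0\le k\le N$, and let $G$ be any map from the $k$-subsets of $P$ to the $k$-subsets of $I$. Let $\pi:P\to I$ be a uniformly random bijection. For $t>0$, with probability at least $1-e^{-t^2/(8N)}$ some $k$-set $Y$ satisfies*

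$$
|\pi(Y)\,\triangle\,G(Y)|\le\sqrt{8N\ln(N+1)}+t .
$$

**Proof.** Let $X$ count the sets $Y$ with $\pi(Y)=G(Y)$. Each $\pi(Y)$ is a uniform $k$-set, so $\mathbb EX=1$.

Let $N_s$ be the number of ordered pairs of $k$-subsets of $P$ that meet in $s$ elements. For such a pair, $(\pi(Y),\pi(Y'))$ is uniform over $N_s$ possibilities. It therefore equals $(G(Y),G(Y'))$ with probability at most $1/N_s$. Each $s\in\{0,\dots,k\}$ thus contributes at most 1 to $\mathbb EX^2$, and

$$
\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac1{N+1}.
$$

The function $\varphi(\pi)=\min_Y|\pi(Y)\triangle G(Y)|$ changes by at most 2 under a transposition. Revealing $\pi$ one value at a time gives a martingale with increments bounded by 2. By Azuma's inequality, $\varphi$ deviates from its mean by $t$ or more in a given direction with probability at most $e^{-t^2/(8N)}$. Since $\Pr(\varphi=0)\ge1/(N+1)$, the lower tail gives $\mathbb E\varphi\le\sqrt{8N\ln(N+1)}$. The upper tail gives the result. □

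**Theorem 4.9.** *Let $\lambda$ be the dual solution from Step 0. W.h.p.*

$$
Z\le D(\lambda,b)+KmL^2/d\le Z^{\rm LPR}+KmL^2/d .
$$

**Proof.** Condition as in Proposition 4.2, and assume the conclusion of Lemma 4.3. Let $j$ be a pool job, and let $i\in M_0$ differ from its home. Call $(i,j)$ a *bid*, of size $a_{ij}$, if $r_{ij}\le\rho/2$, $a_{ij}\le\bar a$, and an independent coin shows heads. Choose the bias of the coin so that the probability of a bid is exactly $\rho\bar a/(2m)=3h/(pm)$. With the same probability, independently give $j$ a *fictitious* bid for its home, of uniform size in $[0,\bar a]$.

Let $P$ be the set of jobs with exactly one bid, and label each by the machine and size of that bid. Given $P$, the labels are independent and uniform on $M_0\times[0,\bar a]$. Let $I$ be the unordered set of labels. Given $P$ and $I$, the labelling $\pi:P\to I$ is a uniformly random bijection.

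Call $i\in M_0$ *good* if some $2h$ of its labels have rich sizes, and at most $8h$ jobs of its pool are in $P$. This depends only on $P$ and $I$. The number of its labels and the number of its pool jobs in $P$ both have mean $(1+O(L/d))3h$. As in the proof of Theorem 4.7, w.h.p. all but $m/d^6$ machines of $M_0$ are good. The expected number of fictitious bids is at most $3h$, so w.h.p. there are at most $m/d^6$ of them.

Let $k$ be $h$ times the number of good machines, so that $k\le|P|\le n$. For a $k$-set $Y\subseteq P$, delete the jobs of $Y$ from $x^0$. A good machine loses at most $8h\alpha$, so its load satisfies (4). It therefore has $h$ labels whose sizes settle it. Choose them by a fixed rule, and let $G(Y)$ be the union of these choices. Given $P$ and $I$, the map $G$ does not depend on $\pi$.

By Lemma 4.8 with $t=m/(2d^6)$, w.h.p. there is a set $Y$ with $|\pi(Y)\triangle G(Y)|\le m/d^6$. Obtain $x$ from $x^0$ by moving every job of $Y$ to the machine of its bid. A good machine is settled in $x$ unless it has a fictitious label or a label in $\pi(Y)\triangle G(Y)$. So at most $4m/d^6$ machines are unsettled. All reduced costs used by $x$ are at most $\rho/2\le1$, and $R(x)\le hm\rho/2\le KmL^2/d$. Apply Lemma 4.4(i). □

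### 4.4. A common multiplier and a lower bound on the integrality gap

For fixed $m$, it is shown in [18, Section 4.3] that the optimal multipliers converge under regularity conditions. We need a quantitative counterpart for many machines. Put

$$
\varepsilon=d^{-1/5},\qquad w=d^{-9/10},\qquad\eta=d^{-1/15}.
$$

Call $\lambda\in[0,\Lambda]^m$ *flat* if there is a number $\lambda^*\in[1-2\beta,\Lambda]$ such that $|\lambda_i-\lambda^*|\le\varepsilon$ for all but $2\varepsilon m$ machines. The *rounding* $\mu$ of $\lambda$ is obtained by rounding each coordinate down to a multiple of $1/d$. Thus

$$
f_\lambda(i,j)-1/d\le f_\mu(i,j)\le f_\lambda(i,j).\tag{5}
$$

**Proposition 4.10.** *W.h.p. the dual solution of (P$_q$) is flat.*

**Proof.** See the appendix. □

**Lemma 4.11.** (i) *If $\lambda$ is flat, $x$ is feasible and $z(x)\le D(\lambda,b)+mL^3/d$, then $0\le b_i-\ell_i(x)\le w$ for all but $\eta m/3$ machines.*

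(ii) *On a given set of $s\ge md^{-1/20}/2$ machines, the roundings of flat vectors have at most $(Kd^{4/5})^s$ different restrictions.*

**Proof.** All but $2\varepsilon m$ multipliers are at least $1/2-\beta$. By (1), the number of exceptions in (i) is at most $2\varepsilon m+KmL^3/(dw)\le\eta m/3$.

For (ii), specify the rounding of $\lambda^*$, the exceptional machines in the set, their values, and the remaining values. There are at most $(\Lambda d+1)^{2\varepsilon m+1}2^s(3\varepsilon d)^s$ possibilities, and $\varepsilon mL\le s$. □

The exponent $4/5$ in (ii) is smaller than the exponent $9/10$ in $w$. This is what makes a union bound over the multipliers possible. We count assignments of small reduced cost by an exponential moment, as in [2].

**Theorem 4.12.** *W.h.p. $Z\ge Z^{\rm LPR}+10^{-4}mL^2/d$.*

**Proof.** Take $\lambda$ as in Lemma 4.4(ii), with rounding $\mu$. We may assume that the conclusion of that lemma holds, that $\lambda$ is flat, and that $v_j\le\Lambda+\min_ic_{ij}\le m/2$ for all $j$.

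Suppose that a feasible $x$ violates the bound. Then $z(x)-D(\lambda,b)\le2\cdot10^{-4}mL^2/d$. Write $r^\mu_{ij}$ for the reduced costs under $\mu$. By (1), (5) and Lemma 4.11(i), $x$ has three properties:

(a) $\sum_j(d\,r^\mu_{x(j)j}-1)_+\le2\cdot10^{-4}mL^2$;

(b) $f_\mu(x(j),j)\le m$ for every $j$;

(c) at least $0.99m$ machines hold at most $200d$ jobs and have load in $[b_i-w,b_i]$.

We bound the expected number of such assignments for a fixed $\mu$. Put $\theta=100/L$. Given the other weights of job $j$, the weight $f_\mu(i,j)$ has density at most $1/m$. Therefore

$$
\mathbb E\sum_ie^{-\theta(dr^\mu_{ij}-1)_+}\le1+\int_0^\infty e^{-\theta(dr-1)_+}\,{\rm d}r=1+\frac{1+1/\theta}d .
$$

The jobs are independent, so the expected number of assignments satisfying (a) is at most

$$
e^{0.02mL}\,e^{m(1+0.01L)}=(ed^{0.03})^m .
$$

Now condition on all the weights $f_\mu(i,j)$. This decides (a) and (b). For an assignment satisfying (b), the requirements it uses are independent, and each is uniform on an interval with left endpoint 0. Consider a machine with at most $200d$ jobs. If all their intervals are shorter than $\beta/400$, its load is at most $\beta d/2<b_i-w$. Otherwise its load has density at most $400/\beta$. Different machines use different requirements, so (c) has conditional probability at most $2^m(400w/\beta)^{0.99m}$.

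Summing over $\mu$ with Lemma 4.11(ii) gives $(Kd^{\,0.8+0.03-0.891})^m$, which tends to zero. □

### 4.5. A barrier for sequential and stable algorithms

Let $\gamma\in(0,1)$ be a constant fixed in Proposition 4.13, and let $d^{-1/20}\le\delta\le1$. An assignment $x$ is *$\delta$-light* for $\lambda$ if $R(x)\le m/\sqrt d$ and

$$
\sum_{i\in S}\sqrt{d\,R_i(x)}\le\gamma Lm\sqrt\delta\qquad\text{whenever }|S|\le\delta m.\tag{6}
$$

For $\tau\in\mathbb R^m$, a *$(\delta,\tau)$-pair* consists of two assignments $x,x'$ with the following properties. Both are $\delta$-light for the same flat $\lambda$. The set $S=S(x,x')$ has $\delta m/2\le|S|\le\delta m$. Finally, all but $\eta m$ machines $i\in S$ satisfy

$$
|\ell_i(x')-\ell_i(x)-\tau_i|\le w.\tag{7}
$$

**Proposition 4.13.** *If $\gamma=\gamma(\beta)$ is small enough, then for any fixed $\delta$ and $\tau$ a $(\delta,\tau)$-pair exists with probability at most $e^{-\delta m}$.*

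**Proof.** In this proof $K$ does not depend on $\gamma$. We first extract from a pair a description that involves only the machines in $S$ and the jobs that move.

Let $s=|S|$, and let $S_0\subseteq S$ be the set on which (7) holds, so that $|S_0|\ge0.99s$. Let $\mu$ be the rounding of $\lambda$. For $i\in S$ put

$$
k_i=1+\Bigl\lfloor\sqrt{\delta d\,(R_i(x)+R_i(x'))}\Bigr\rfloor,\qquad\theta_i=1+\frac{\delta d}{k_i}\le2d .
$$

By (6),

$$
\sum_{i\in S}k_i\le s+2\gamma L\delta m\le5\gamma Ls.\tag{8}
$$

Let $J=\{j:x(j)\ne x'(j)\}$. Both machines of a job $j\in J$ lie in $S$. Name them $o(j)$ and $o'(j)$, with $r_{o(j)j}\ge r_{o'(j)j}$. Define

$$
F_j=f_\mu(o(j),j),\qquad F'_j=f_\mu(o'(j),j),\qquad V_j=\Lambda+\min_{i\ne o(j),o'(j)}c_{ij},
$$

$$
g_j=\max(F_j,F_j')-\min(F_j,F'_j,V_j).
$$

Since $V_j\ge v_j$, (5) gives $g_j\le r_{o(j)j}+1/d$. Consequently

$$
\sum_{j\in J}\theta_{o(j)}\Bigl(g_j-\frac1d\Bigr)\le\sum_{i\in S}\theta_i\bigl(R_i(x)+R_i(x')\bigr)\le\frac{2m}{\sqrt d}+\sum_{i\in S}k_i,
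$$

and so

$$
\sum_{j\in J}\theta_{o(j)}\Bigl(g_j-\frac1d\Bigr)\le6\gamma Ls.\tag{9}
$$

Call $(S,S_0,\mu|_S,(k_i))$ the *frame*. By Lemma 4.11(ii) and (8), the number of frames with $|S|=s$ is at most

$$
(2e/\delta)^s\,2^s\,(Kd^{4/5})^s\,2^{5\gamma Ls}\le(Kd^{\,0.85+5\gamma})^s.\tag{10}
$$

A *pattern* specifies $J$ and, for each $j\in J$, the machines $o(j),o'(j)\in S$ and the direction of the move. Every machine of $S$ must occur in it. Given a frame and a pattern, $\ell_i(x')-\ell_i(x)$ is a fixed nonempty signed sum of requirements $a_{ij}$. Thus (9), together with (7) on $S_0$, is an event defined by the coefficients alone.

To bound its probability, bound the indicator of (9) by

$$
d^{6\gamma s}\prod_{j\in J}e^{-\theta_{o(j)}(g_j-1/d)} .
$$

For the two machines of each $j\in J$, change variables from $(c_{ij},a_{ij})$ to $(f_\mu(i,j),a_{ij})$. The Jacobian is 1 and the density is $1/m$. Enlarge the domain of each new pair to $[0,\infty)\times[0,1]$. The integral then factors.

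The integral over the requirements is at most $(2w)^{|S_0|}$, because different machines involve disjoint sets of variables. Next, note that

$$
g_j=|F_j-F_j'|+\bigl(\min(F_j,F_j')-V_j\bigr)_+ .
$$

So a job with $o(j)=i$ contributes

$$
\frac{e^{\theta_i/d}}{m^2}\,\mathbb E\int_0^\infty\!\!\int_0^\infty e^{-\theta_ig_j}\,{\rm d}F_j\,{\rm d}F_j'
=\frac{2e^{\theta_i/d}}{m^2}\Bigl(\frac{\mathbb EV_j}{\theta_i}+\frac1{\theta_i^2}\Bigr)\le\frac K{m^2\theta_i}.
$$

The product of these contributions, summed over all patterns, is at most

$$
\Bigl(1+\frac{Ks}{m^2}\sum_{i\in S}\frac1{\theta_i}\Bigr)^n\le\exp\Bigl(K\delta d\sum_{i\in S}\frac1{\theta_i}\Bigr)\le\exp\Bigl(K\sum_{i\in S}k_i\Bigr)\le d^{K\gamma s}.
$$

Combining this with (10), a pair with $|S|=s$ exists with probability at most

$$
\bigl(Kd^{\,0.85-0.891+K\gamma}\bigr)^s.
$$

For small $\gamma$ and large $d$ this is at most $e^{-3s}$. Sum over $s\ge\delta m/2$. □

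A nearly optimal assignment need not be light at a prescribed scale. It is, however, light at many scales. Put

$$
\Delta=\{2^{-t}:t\in\mathbb Z,\ 2\le t\le L/20\},\qquad\kappa=\gamma^2/2000 .
$$

**Lemma 4.14.** *If $R(x)\le2\kappa mL^3/d$, then $x$ is $\delta$-light for at least half of the values $\delta\in\Delta$.*

**Proof.** Clearly $R(x)\le m/\sqrt d$. Let $H_k$ be the average of the $k$ largest of the numbers $\sqrt{dR_i(x)}$. Hardy's inequality gives

$$
\sum_{k=1}^mH_k^2\le4dR(x)\le8\kappa mL^3 .
$$

If (6) fails for $\delta$, then $H_k>\gamma L/(2\sqrt\delta)$ for all $k\in(\delta m,2\delta m]$. These indices contribute at least $\gamma^2L^2m/5$ to the sum, and their ranges are disjoint for different $\delta\in\Delta$. So (6) fails for at most $40\kappa L/\gamma^2=L/50$ values. Since $|\Delta|\ge L/25$, the lemma follows. □

**Theorem 4.15.** *W.h.p. the coefficients have the following property. For every sequential or stable map $\mathcal A$, the set of $u\in[0,1]^m$ for which $\mathcal A(u)$ is feasible and*

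$$
z(\mathcal A(u))\le Z+\kappa mL^3/d
$$

*has measure at most $2d^{-1/3}+o(1)$. Here $Z$ is the optimal value for the capacities $\beta d+u_i$, and the term $o(1)$ does not depend on $\mathcal A$.*

**Proof.** Let $\lambda$ be the dual solution from Step 0. It does not depend on $u$, and we may assume that it is flat. By Theorem 4.9, Fubini's theorem and Markov's inequality, w.h.p. we have $Z\le D(\lambda,b)+\kappa mL^3/d$ for all $u$ outside a set of measure $o(1)$. It therefore suffices to bound by $2d^{-1/3}$ the measure of

$$
\Omega_0=\{u:\ \mathcal A(u)\text{ is feasible and }z(\mathcal A(u))\le D(\lambda,b)+2\kappa mL^3/d\}.
$$

*Auxiliary capacities.* Independently of the coefficients, take two independent uniform vectors $U^0,\tilde U\in[0,1]^m$. Let $\nu=d^{1/4}/m$, and let $N$ be the least even integer with $N\ge1/\nu$. For $t=1,\dots,N$, obtain $U^t$ from $U^{t-1}$ by resampling each coordinate independently with probability $\nu$. Let $\mathcal E$ be the event that

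- there is no $(\delta,\tau)$-pair with $\delta\in\Delta$ and $\tau\in\{\tilde U-U^0,\ U^1-U^0,\dots,U^N-U^0\}$;
- $|\tilde U_i-U^0_i|\le w$ for at most $\eta m$ machines; and
- $|U_i^N-U^0_i|>w$ for at least $m/2$ machines.

Each coordinate is resampled at least once with probability at least $1-1/e$. Proposition 4.13 and Chernoff's bound give

$$
\Pr(\mathcal E^c)\le(N+1)Le^{-md^{-1/20}}+2^{-\eta m}+e^{-m/K}\le e^{-\eta m/2}.
$$

By Markov's inequality, w.h.p. the coefficients satisfy

$$
\Pr(\mathcal E^c\mid\text{coefficients})\le e^{-\eta m/4}.\tag{11}
$$

Fix such coefficients. No condition imposed so far depends on $\mathcal A$.

*Choosing a scale.* Suppose that $\Omega_0$ has measure greater than $2d^{-1/3}$. By (1) and Lemma 4.14, there are $\delta\in\Delta$ and a set $\Omega\subseteq\Omega_0$ of measure at least $d^{-1/3}$ on which $\mathcal A(u)$ is $\delta$-light. By Lemma 4.11(i), for any $u,u'\in\Omega$, all but $2\eta m/3$ machines satisfy

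$$
\bigl|\ell_i(\mathcal A(u'))-\ell_i(\mathcal A(u))-(u_i'-u_i)\bigr|\le w.\tag{12}
$$

A machine that satisfies (12) and has $|u'_i-u_i|>w$ belongs to $S(\mathcal A(u),\mathcal A(u'))$. We derive a contradiction for each class.

*Sequential maps.* We resample the end of the input, as in [10]. Run $\mathcal A$ on $U^0$ until a set $Q$ of $\lfloor3\delta m/4\rfloor$ machines remains untreated. Let $U'$ agree with $\tilde U$ on $Q$ and with $U^0$ elsewhere. The run on $U'$ has the same history up to this point. Given this history, $U^0$ and $U'$ are independent and identically distributed. By Jensen's inequality, both lie in $\Omega$ with probability at least $d^{-2/3}$. By (11), there is an outcome in which both lie in $\Omega$ and $\mathcal E$ holds.

For this outcome let $S=S(\mathcal A(U^0),\mathcal A(U'))$. Only the final revisions can create a difference outside $Q$, so $|S\setminus Q|\le2m/d$. By (12) and $\mathcal E$, we have $|Q\setminus S|\le5\eta m/3$. Hence $\delta m/2\le|S|\le\delta m$. Moreover, (7) holds with $\tau=\tilde U-U^0$ for all but $2\eta m/3+2m/d\le\eta m$ machines of $S$. The two outputs form a $(\delta,\tau)$-pair, contrary to $\mathcal E$.

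*Stable maps.* Call $(u,u')$ a *short step* if $u,u'\in\Omega$ and $|S(\mathcal A(u),\mathcal A(u'))|\le\delta m/2$. Replace the resampled coordinates of $U^0$ one at a time. Each intermediate vector is uniform, so the triangle inequality and stability give

$$
\mathbb E\,|S(\mathcal A(U^0),\mathcal A(U^1))|\le\nu m\cdot m/d=md^{-3/4}.
$$

Given the set of resampled coordinates and the values of the others, $U^0$ and $U^1$ are independent and identically distributed. So both lie in $\Omega$ with probability at least $d^{-2/3}$. By Markov's inequality, $(U^0,U^1)$ is a short step with probability at least $d^{-2/3}-2d^{-7/10}\ge1/d$.

We now use the reversibility argument of [13]. Define an operator on $L^2([0,1]^m)$ by

$$
(W\phi)(u)=\mathbb E\bigl[\mathbf 1\{(u,U^1)\text{ is a short step}\}\,\phi(U^1)\mid U^0=u\bigr].
$$

It is bounded and self-adjoint. As $N$ is even, Jensen's inequality for the spectral measure gives

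$$
\Pr(\text{all }N\text{ steps are short})=\langle1,W^N1\rangle\ge\langle1,W1\rangle^N\ge e^{-2mLd^{-1/4}}>e^{-\eta m/4}.
$$

By (11), there is an outcome in which all steps are short and $\mathcal E$ holds. For this outcome, $|S(\mathcal A(U^0),\mathcal A(U^t))|$ starts at 0 and changes by at most $\delta m/2$ per step. By (12) and $\mathcal E$, its final value is at least $m/2-\eta m>\delta m$. At some time $t$ it therefore lies in $[\delta m/2,\delta m]$. By (12), the outputs at times 0 and $t$ form a $(\delta,U^t-U^0)$-pair, contrary to $\mathcal E$. □

In particular, w.h.p. no selection of optimal solutions is stable. Resampling a single $u_i$ changes the job sets of more than $m/d$ machines on average.

## 5. Summary

We have analyzed the GAP with uniform coefficients, nearly equal binding capacities, and $d$ jobs per machine, where $d_0\le d\le m^{1/20}$. With costs on $[0,m]$, the integrality gap per machine is of order $\ln^2d/d$. A greedy algorithm that closes the machines one at a time has error $O(\ln^3d/d)$ per machine. When the capacities vary independently and uniformly over a unit interval, no sequential or stable algorithm improves on this order with more than a small probability.

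The constants, including $d_0$, are very large and have not been optimized. The proofs do not cover $m<d^{20}$. It also remains open whether a polynomial-time algorithm outside the two classes can attain error $o(\ln^3d/d)$ per machine.

## Appendix

**Proof of Proposition 4.2.** Add slack variables to (P$_q$), so that it has $m+n$ equations. For fixed requirements, the optimal value is a concave function of the costs, and every optimal $x$ is a supergradient. A concave function is differentiable almost everywhere, so the optimal $x$ is almost surely unique. It determines the other variables.

Suppose that this solution has fewer than $m+n$ positive variables. Then some component of the bipartite graph $\{(i,j):\bar x_{ij}>0\}$ is a tree in which no machine has a positive slack or a positive $y_i$. This tree contains a machine. Give that machine weight 1, and extend the weights so that $\omega_j=\omega_ia_{ij}$ on every edge. The equations of the tree imply

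$$
\sum_j\omega_j=\sum_{i,j}\omega_ia_{ij}\bar x_{ij}=\sum_i\omega_iq_i .
$$

The weights are distinct Laurent monomials in the requirements, so this relation has probability zero. There are finitely many trees. Hence the solution is almost surely non-degenerate, and the optimal basis is unique.

The primal and dual solutions of a given basis are functions of the coefficients of its variables. The basis is optimal precisely when a condition on those coefficients holds and

$$
c_{ij}+\lambda_ia_{ij}\ge v_j\qquad\text{for every non-basic }x_{ij}.
$$

After conditioning, the non-basic pairs $(c_{ij},a_{ij})$ are therefore independent. Each is uniform on the part of $[0,m]\times[0,1]$ cut out by its inequality.

A pool job has $1\le v_j\le3$, and by non-degeneracy only its home variable is basic. For each other machine, the allowed region has area between $m-3$ and $m$. The map $(r,a)\mapsto(v_j+r-\lambda_ia,\ a)$ preserves area. It sends $[0,m-3]\times[0,\bar a]$ into the allowed region, because $\lambda_i\bar a\le1$. □

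**Proof of Lemma 4.4.** We establish two properties that hold w.h.p.

*(A) For every set $B$ of at most $m/d^5$ machines, at most $m/(2d^3)$ jobs have $c_{ij}\le\Lambda+1+\min_{s\ne i}c_{sj}$ for some $i\in B$.*

For given $i$ and $j$, the inequality has probability at most $(\Lambda+2)/m$. For fixed $B$ the count is thus binomial with mean at most $Km/d^4$. It exceeds $m/(2d^3)$ with probability at most $2^{-m/(2d^3)}$. There are at most $\exp(KLm/d^5)$ sets $B$, so (A) follows.

*(B) For all sets $B$ of machines and $J$ of jobs with $|B|,|J|\le m/d^3$, the rule of Step 4 places all of $J$ at total cost at most $m/d$.*

Fix $B$ and $J$. When a job is considered, at least $m/2$ machines are outside $B$ and unused, and this set is independent of the coefficients of that job. Count a failure to place the job as infinite cost. For $t\le m$, its cost exceeds $t$ with conditional probability at most

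$$
(1-t/(md))^{m/2}\le e^{-t/(2d)}.
$$

The costs, truncated at $m$, are thus dominated by independent exponential variables of mean $2d$. Their sum exceeds $m/d$ with probability at most $2^{|J|}e^{-m/(4d^2)}$. If it does not, no truncation has occurred. There are at most $\exp(KLm/d^3)$ pairs $(B,J)$, so (B) follows.

For (i), let $B$ and $J$ be as in Step 4. A pair with $r_{ij}\le1$ satisfies the inequality in (A). Hence $|J|\le m/(2d^3)+d|B|\le m/d^3$, and (B) applies. The result is feasible, because the machines in $B$ are emptied and each settled machine gains at most $1/d$. The jobs that stay in place cost

$$
\sum_{j\notin J}(v_j+r_{x(j)j})-\sum_{i\notin B}\lambda_i\ell_i(x)\le D(\lambda,b)+R(x)+2\Lambda m/d+\Lambda d|B| .
$$

Adding $m/d$ for the moved jobs gives (i).

For (ii), let $B$ be the set of irregular machines, and $J$ the set of jobs with a positive share on $B$ in $\bar x$. By Lemma 4.3, (2) and (A), both sets have size at most $m/d^3$. Remove the jobs of $J$ entirely, and place them by (B). Every machine outside $B$ had load $b_i-1/d$, so we obtain a feasible solution of the LP-relaxation. Its cost is at most

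$$
z(\bar x)+m/d\le D(\lambda,q)+m/d\le D(\lambda,b)+(\Lambda+1)m/d.\qquad\square
$$

**Proof of Proposition 4.10.** Fix a vector $\mu\in[0,\Lambda]^m$ whose coordinates are multiples of $1/d$. Put $V_j=\min_sf_\mu(s,j)$ and $V_{ij}=\min_{s\ne i}f_\mu(s,j)$. Define

$$
\psi(t)=\int_0^1a\,\mathbb E(V_j-ta)_+\,{\rm d}a,\qquad0\le t\le\Lambda .
$$

Since $V_{ij}\le\Lambda+\min_{s\ne i}c_{sj}$, we have $\mathbb EV_{ij}^2\le K$. Also $0\le V_{ij}-V_j\le(V_{ij}-c_{ij})_+$. Hence both $\mathbb E(V_{ij}-V_j)$ and $\mathbb E(V_{ij}+1-m)_+$ are at most $K/m$. Integrating over $c_{ij}$, we obtain for $|\sigma|\le1/d$

$$
\begin{aligned}
m\,\mathbb E\bigl[a_{ij}\mathbf 1\{c_{ij}+ta_{ij}\le V_{ij}+\sigma\}\bigr]
&=\int_0^1a\,\mathbb E\min\{m,(V_{ij}+\sigma-ta)_+\}\,{\rm d}a\\
&=\psi(t)+O(1/d).
\end{aligned}\tag{A.1}
$$

We have $\psi(0)\ge m/(2m+2)$. For $t=\Lambda$ and $\sigma=0$, the event in (A.1) implies $i^*(j)=i$. So (3) gives $\psi(\Lambda)\le\beta/2+O(1/d)$. Moreover, $V_j\ge\min_sc_{sj}$ implies

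$$
\frac1K\le-\psi'(t)=\int_0^1a^2\Pr(V_j>ta)\,{\rm d}a\le\frac13 .
$$

Thus $\psi(t)=\beta$ has a unique solution $\lambda^*(\mu)$, and it lies in $[1-2\beta,\Lambda]$.

Suppose that the dual solution $\lambda$ has rounding $\mu$ and is not flat. Then there is a set $B$ of $\lceil\varepsilon m\rceil$ machines on which either all $\lambda_i>\lambda^*(\mu)+\varepsilon$ or all $\lambda_i<\lambda^*(\mu)-\varepsilon$.

In the first case $\mu_i\ge\lambda^*(\mu)+\varepsilon/2$ on $B$. Put

$$
Y_j=\max_{i\in B}\,a_{ij}\mathbf 1\{f_\mu(i,j)\le V_{ij}+1/d\}.
$$

By (2) and (5),

$$
\sum_jY_j\ge\sum_{i\in B}\ell_i(\bar x)\ge|B|(\beta d-\sqrt d).
$$

For fixed $\mu$ and $B$ of this kind, (A.1) bounds the mean of $\sum_jY_j$ by $d|B|(\beta-\varepsilon/K)$.

In the second case $\mu_i\le\lambda^*(\mu)-\varepsilon$ on $B$. Put

$$
Y_j=\sum_{i\in B}a_{ij}\mathbf 1\{f_\mu(i,j)<V_{ij}-1/d\}.
$$

At most one term is nonzero, and its machine receives all of job $j$ in $\bar x$. Since $\lambda_i<\Lambda$ on $B$, (2) gives $\sum_jY_j\le|B|(\beta d+\sqrt d)$. By (A.1), the mean of this sum is at least $d|B|(\beta+\varepsilon/K)$.

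In either case, for fixed $\mu$ and $B$, a sum of $n$ independent variables in $[0,1]$ deviates from its mean by at least $\varepsilon^2n/K$. By Hoeffding's inequality this has probability at most

$$
\exp(-\varepsilon^4n/K)=\exp(-d^{1/5}m/K).
$$

There are at most $(2\Lambda d+2)^m$ choices of $(\mu,B)$, and the union bound tends to zero. □
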